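# Model Averaging Is Worth at Most a Constant Factor for Loss-Proportional Online Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much model averaging can change the loss of distributed linear or kernelized learners that perform loss-proportional convex updates. For Passive Aggressive learners and every sequence of input distributions, any two averaging protocols have the same expected squared loss up to a factor below $14$. This includes the protocol that never communicates, and the same bound holds for the hinge loss. The largest possible gain in squared loss of dynamic or periodic averaging over isolation is exactly $6+4\sqrt2$. We also show that the additive loss bound stated by Kamp, Bothe, Boley and Mock fails, and we determine the correct order of the gap.

## 1 Introduction

We study a system of $m$ online learners, each of which makes predictions on its own stream for $T$ rounds. The learners treat their update rule as a black box and cooperate by averaging their models. They may do so in every round, periodically, or only when the models have drifted apart. The aim is to approach the loss of one serial learner that sees all $mT$ examples, while communicating little.

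Kamp, Bothe, Boley and Mock [1], building on [2,3], analyze the last of these options, the dynamic protocol $\mathcal D$, for kernel models. Their Theorem 4 compares it with the protocol $\mathcal P_b$ of any period $b$ and states that

$$L_{\mathcal D}\le L_{\mathcal P_b}+T(\Delta+2\epsilon^2)/\gamma^2. \tag{1}$$

Here $L$ is the cumulative loss, $\Delta$ the divergence threshold, $\epsilon$ the compression error, and $\gamma$ the proportionality constant of the update. Comparisons of this type also support later work [5]. We ask what the best valid comparison is, and whether a better averaging rule could lower the loss substantially.

The additive bound (1) does not hold. For $b=1$ the worst-case gap has order $mT\sqrt\Delta+mT^{3/2}\epsilon$, and for $b\ge2$ it is unbounded (Thm. 2, Prop. 3).

Our main result is a multiplicative comparison for uncompressed updates that involves none of $\Delta$, $b$, $m$ and $T$. It holds for each sequence of distributions and each pair of averaging protocols, however adaptive (Thms. 5 and 6). In particular, it gives a lower bound on every instance: no averaging protocol reduces the expected hinge loss of $m$ isolated Passive Aggressive learners [4] by a factor of $14$. For the squared loss with full steps, Thms. 5, 8 and 13 give the following worst-case ratios.

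| Ratio of expected squared losses | Supremum |
|---|---|
| isolation over periodic (any $b$), or over dynamic | $6+4\sqrt2\approx11.66$ |
| dynamic over continuous | $6+4\sqrt2$ |
| dynamic over periodic ($b\ge2$), or arbitrary pairs | between $6+4\sqrt2$ and $7+4\sqrt3\approx13.93$ |

The value $6+4\sqrt2$ is approached by static distributions that admit a model of zero loss.

Earlier work on the limits of averaging mostly concerns worst-case rates. Cotter et al. [6] note that the standard guarantee for mini-batch gradient descent gives no speed-up when the optimal loss is zero. Lower bounds are known for local gradient descent [7,8] and for online learning with compressed messages [9]. Distribution-dependent analyses exist for least squares, where the dynamics are linear [10,11]. To our knowledge, neither a comparison on every instance for non-linear updates and adaptive schedules nor its sharp constant was known.

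Several ingredients are borrowed. Comparing two runs through non-expansive updates is standard [2,12], as is following the virtual average of the local models [13]. Our example combines the noise-induced bias studied in [7,8] with the nearly lossless rotation by projections used by Hundal [14].

Sec. 2 fixes the setting, Sec. 3 contains the results, and Sec. 4 discusses their scope.

## 2 Distributed Online Learning with Model Averaging

*Preliminaries:* Models lie in a separable reproducing kernel Hilbert space $\mathcal H$ with kernel $k$. All $m\ge2$ learners start at $0$. In round $t$, learner $i$ receives an example $z_t^i$, suffers the loss $\ell(f_t^i,z_t^i)$, and updates its model $f_t^i$. The examples are independent, and $z_t^i$ has law $P_t$. The sequence $(P_t)$ is fixed in advance and is called **static** if it is constant.

In a **loss-proportional convex update** [2,3], each example $z$ determines a nonempty closed convex set with projection $\pi_z$ and a rate $\tau_z\in(0,1]$. The update is

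$$\varphi(f,z)=f-v(f,z),\qquad v(f,z)=\tau_z(f-\pi_zf),$$

with $\|v\|\ge\gamma\ell$. Let $\tau\le1$ bound all rates and put $\beta=2/\tau$. The map $\mathrm{Id}-\pi_z$ is firmly non-expansive [15, Ch. 4], which gives

$$2\langle f-g,\,v(f,z)-v(g,z)\rangle\ge\beta\|v(f,z)-v(g,z)\|^2, \tag{2}$$

$$\|\varphi(f,z)-\varphi(g,z)\|^2\le\|f-g\|^2-(\beta-1)\|v(f,z)-v(g,z)\|^2. \tag{3}$$

We assume $\mathbb E\|v(0,z)\|^2<\infty$ under each $P_t$, so all models are square integrable. An **$\epsilon$-approximate** update returns a model within distance $\epsilon$ of $\varphi(f,z)$. Updates are exact unless stated otherwise.

The main instance is the **Passive Aggressive (PA) algorithm with rate $\tau$**. Here $k(x,x)=1$, $\tau_z=\tau$, and $\pi_z$ projects onto the models of zero loss on $z=(x,y)$. The loss is $(1-yf(x))_+$ for classification and $(|f(x)-y|-w)_+$, with tube width $w\ge0$, for regression. In both cases $\ell=\|f-\pi_zf\|$ and $\|v\|=\tau\ell$.

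With the linear kernel, any finite family of halfspaces can be presented as regression examples as long as the models stay bounded. It suffices to take $w$ so large that only one side of each tube is reached. An example with label $0$ then has no effect, and we call it **null**.

*Averaging Protocols:* A configuration $\mathbf f=(f^1,\dots,f^m)$ has average $\bar f$ and **divergence** $\delta(\mathbf f)=\frac1m\sum_i\|f^i-\bar f\|^2$.

**Definition 1.** *An **averaging protocol** replaces, after the updates of each round, every $f^i$ by $\sum_jM_{ij}f^j$. The matrix $M$ is doubly stochastic and may depend on all examples seen so far and on internal randomness.*

Such a step preserves $\bar f$ and, by convexity, does not increase $\delta$. The definition covers partial synchronization and gossip, as well as the following protocols.

- The **periodic protocol** $\mathcal P_b$ replaces all models by their average every $b$ rounds. Its extremes are the **continuous protocol** $\mathcal C=\mathcal P_1$ and **isolation** $\mathcal I=\mathcal P_\infty$.
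- The **dynamic protocol** $\mathcal D$ averages all models when some $\|f^i-r\|^2$ exceeds $\Delta$, where $r$ is the last common model. Every round therefore starts with $\delta\le\Delta$. All our results also hold if $\mathcal D$ is triggered by $\delta>\Delta$ itself.

*Performance Measures:* For a protocol $\Pi$ let

$$L_\Pi=\mathbb E\sum_{t=1}^T\sum_{i=1}^m\ell(f_t^i,z_t^i),\qquad Q_\Pi=\mathbb E\sum_{t=1}^T\sum_{i=1}^m\|v(f_t^i,z_t^i)\|^2 .$$

For PA, $Q_\Pi$ is $\tau^2$ times the expected cumulative squared loss, the quantity in which its classical guarantees are stated [4]. In general, the assumptions $\gamma\ell\le\|v\|\le\eta\ell$ of [1] place $Q_\Pi$ between $\gamma^2$ and $\eta^2$ times this quantity. We write $L_{\mathcal A}(T)$ for the expected loss of a single learner, so that $L_{\mathcal I}=mL_{\mathcal A}(T)$.

## 3 Performance Guarantees

*Additive Comparison:* We first establish what remains of (1).

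**Theorem 2.** *Let $\mathcal D$ and $\mathcal C$ run $\epsilon$-approximate PA updates with rate $\tau$, not necessarily with the same errors. On every input sequence, their models $d_t^i$ and $p_t$ satisfy*

$$\Big(\frac1m\sum_{t,i}\big(\ell(d_t^i,z_t^i)-\ell(p_t,z_t^i)\big)^2\Big)^{1/2}\le2\sqrt{T\Delta}+\frac{3T\epsilon}{\sqrt\tau}.$$

*Consequently, $|L_{\mathcal D}-L_{\mathcal C}|\le2mT\sqrt\Delta+3mT^{3/2}\epsilon/\sqrt\tau$.*

*Proof.* Put $e_t=\bar d_t-p_t$, $u^i=v(d_t^i,z_t^i)-v(p_t,z_t^i)$ and $G_t=\frac1m\sum_i\|u^i\|^2$. Write $e_t=(d_t^i-p_t)-(d_t^i-\bar d_t)$. Then (2), $\delta(\mathbf d_t)\le\Delta$ and $\beta-1\ge1/\tau$ give

$$\|e_t-\bar u\|^2\le\|e_t\|^2-(\beta-1)G_t+2\sqrt{\Delta G_t}\le\|e_t\|^2-\frac{G_t}{2\tau}+2\tau\Delta .$$

Hence an exact update does not increase

$$Z_t=\Big(\|e_t\|^2+\sum_{s<t}\frac{G_s}{2\tau}+2\tau\Delta(T+1-t)\Big)^{1/2}.$$

The errors increase it by at most $2\epsilon$ per round, and averaging leaves it unchanged. Thus $Z_{T+1}\le\sqrt{2\tau\Delta T}+2T\epsilon$. The first claim follows because $\|u^i\|$ is at least $\tau$ times the absolute difference of the losses. The second follows by Cauchy–Schwarz. ∎

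Both terms are necessary, and the restriction to $b=1$ cannot be removed.

**Proposition 3.** *Let $\tau=1$ and $\Delta>0$. For each of the following statements there is a PA regression problem in at most two dimensions for which it holds.*

- *(a) The distribution is static, $\epsilon=0$, and $L_{\mathcal D}-L_{\mathcal C}\ge m(T-1)\sqrt\Delta/16$.*
- *(b) The distribution is static and exact updates suffer no loss, but some $\epsilon$-approximate update gives $L_\Pi\ge m(T-1)\sqrt T\epsilon/16$ for every averaging protocol $\Pi$.*
- *(c) We have $\epsilon=0$ and $T=4$, and $L_{\mathcal D}-L_{\mathcal P_b}$ exceeds any prescribed number for all $b\ge2$.*

*Proof.* (a) Take $\mathcal H=\mathbb R$, the loss $|f-y|$, and $D=\sqrt\Delta$. Let $y$ be $-D,0,D$ with probabilities $\frac14,\frac12,\frac14$. The update sets $f=y$, so $\mathcal D$ never synchronizes. A model $f\in[-D,D]$ has expected loss $(D+|f|)/2$. From round two on, $\mathbb E|f|=D/2$ under $\mathcal D$. Under $\mathcal C$ it is $3D/8$ for $m=2$, and by convexity at most this for larger $m$.

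(b) Take $w=0$ and $\vartheta=1/(3\sqrt T)$. Each example projects onto one of the two lines spanned by $(\cos\vartheta,\pm\sin\vartheta)$, chosen uniformly. The approximate update then adds $\epsilon$ times this unit vector. All models stay in the cone spanned by the two vectors.

A model with first coordinate $u$ has expected loss $u\sin\vartheta\ge u/(4\sqrt T)$. After the update its first coordinate is at least

$$(u\cos2\vartheta+\epsilon)\cos\vartheta\ge\big(1-\tfrac5{18T}\big)(u+\epsilon).$$

Averaging preserves a common lower bound on this coordinate. Thus $u\ge(t-1)\epsilon/2$ in round $t$, and summing gives the claim.

(c) Use coordinates $(u_1,u_2)$. Round one presents $\{u_1\ge D\}$ or $\{u_1\le-D\}$ with equal probability. The next three rounds present

$$\{u_1\ge0\},\qquad\{u_1+u_2\ge D\},\qquad\{u_1\ge D\}.$$

Let $q$ be the expected loss per learner in round two. By symmetry, $q$ is also the expected first coordinate after that round. The last two rounds act affinely on the models that occur, so further averaging does not affect their total loss. They cost $S(D-q)$ per learner, where $S=1/\sqrt2+1/2$. The total per learner is therefore $D+SD-(S-1)q$.

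For $\mathcal P_b$ we have $q=D/2$. For large $D$, all models of $\mathcal D$ equal their average after round one, so $q\le D/4$. The gap is at least $mD/20$, and $D$ is arbitrary. ∎

Parts (a) and (c) contradict (1) already for exact updates. The proof of (1) passes from squared loss differences to loss differences. It also applies an inequality for the two synchronization operators that can fail in rounds where only $\mathcal D$ averages.

*Multiplicative Comparison:* To compare arbitrary protocols, we run them on independent data and pair every learner of one with every learner of the other. Averaging on either side can only decrease the mean squared distance of these pairs. The next lemma controls the updates.

**Lemma 4.** *Let $z,z'$ be independent with the same law, and put $s(f)^2=\mathbb E\|v(f,z)\|^2$. For all $f,g\in\mathcal H$,*

$$\mathbb E\|\varphi(f,z)-\varphi(g,z')\|^2\le\|f-g\|^2+s(f)^2+s(g)^2-\beta\big(s(f)-s(g)\big)^2 .$$

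*Proof.* Let $V=v(f,z)$, $W=v(g,z)$, $W'=v(g,z')$ and $\nu=\mathbb EW=\mathbb EW'$. By (2), the expected change of the squared distance is

$$\begin{aligned}-2\mathbb E\langle f-g,V-W\rangle+\mathbb E\|V-W'\|^2&\le-\beta\,\mathbb E\|V-W\|^2+\mathbb E\|V-W'\|^2\\&=2\mathbb E\langle V,\beta W-\nu\rangle-(\beta-1)\big(s(f)^2+s(g)^2\big).\end{aligned}$$

Since $\mathbb E\|\beta W-\nu\|^2=\beta^2s(g)^2-(2\beta-1)\|\nu\|^2$, the first term of the last line is at most $2\beta s(f)s(g)$. ∎

We define

$$K=\frac{\beta+\sqrt{2\beta-1}}{\beta-1},\qquad\kappa=\frac{\sqrt\beta}{\sqrt\beta-1}=\frac1{1-\sqrt{\tau/2}} .$$

Both increase with $\tau$ and are $1+O(\sqrt\tau)$. At $\tau=1$ we have $K^2=7+4\sqrt3$ and $\kappa^2=6+4\sqrt2$.

**Theorem 5.** *For every sequence of distributions and any two averaging protocols with the same update rule, $Q_\Pi\le K^2Q_{\Pi'}$.*

*Proof.* Run $\Pi$ and $\Pi'$ independently, with configurations $\mathbf f_t$ and $\mathbf g_t$. Put $a^2=Q_\Pi/m$ and $c^2=Q_{\Pi'}/m$. Let $\omega_\Pi\ge0$ be the expected sum of the final divergence and all divergence removed by the averaging steps of $\Pi$. The potential

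$$\frac1{m^2}\sum_{i,j}\|f_t^i-g_t^j\|^2=\|\bar f_t-\bar g_t\|^2+\delta(\mathbf f_t)+\delta(\mathbf g_t)$$

starts at zero. Apply Lm. 4 under $P_t$ to each pair, conditionally on the past. Then take expectations, average over pairs and sum over rounds. By the reverse triangle inequality, the terms $(s(f_t^i)-s(g_t^j))^2$ contribute at least $(a-c)^2$. Therefore

$$\mathbb E\|\bar f_{T+1}-\bar g_{T+1}\|^2+\omega_\Pi+\omega_{\Pi'}\le a^2+c^2-\beta(a-c)^2=(\beta-1)(Kc-a)(a-c/K), \tag{4}$$

where we used $K+1/K=2\beta/(\beta-1)$. The left side is nonnegative, so $a\le Kc$. ∎

For classification, the left side of (4) transfers the result to the unsquared loss with the same constant.

**Theorem 6.** *For PA classification, every sequence of distributions and any two averaging protocols, $L_\Pi\le K^2L_{\Pi'}$.*

*Proof.* If the loss $\ell$ is positive, then $yf(x)=1-\ell$. Hence every update changes $\|f\|^2$ by

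$$2\tau\ell(1-\ell)+\tau^2\ell^2=2\tau\ell-(\beta-1)\|v\|^2.$$

Averaging lowers $\frac1m\sum_i\|f^i\|^2=\|\bar f\|^2+\delta(\mathbf f)$ by the divergence it removes. In the notation of the previous proof, this gives

$$\frac{2\tau}mL_\Pi=\mathbb E\|\bar f_{T+1}\|^2+\omega_\Pi+(\beta-1)a^2, \tag{5}$$

and likewise for $\Pi'$. Now $\|\bar f\|^2\le K^2\|\bar g\|^2+\frac{K^2}{K^2-1}\|\bar f-\bar g\|^2$. By (4), the right side of (5) is thus at most

$$K^2\,\mathbb E\|\bar g_{T+1}\|^2+(\beta-1)\Big(\frac{K^2}{K^2-1}(Kc-a)(a-c/K)+a^2\Big).$$

The inequality $\frac{K^2}{K^2-1}(a-c/K)\le Kc+a$ is equivalent to $a\le K^3c$, which holds because $a\le Kc$. The large bracket is therefore at most $K^2c^2$. Identity (5) for $\Pi'$ completes the proof. ∎

Comparing with isolation gives a lower bound on every instance.

**Corollary 7.** *For PA classification, every averaging protocol has $L_\Pi\ge mL_{\mathcal A}(T)/14$. If the distribution is static and some $f^*\in\mathcal H$ has zero loss, then*

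$$\liminf_{T\to\infty}\frac{L_\Pi}{L_{\mathcal A}(mT)}\ge\frac m{14}.$$

*Proof.* The first claim is Thm. 6 for the pair $(\mathcal I,\Pi)$. For a single learner, (3) gives $\|f_{T+1}-f^*\|^2+(\beta-1)\sum_t\|v\|^2\le\|f^*\|^2$. Hence the right side of (5) stays bounded, and $L_{\mathcal A}(T)$ increases to a finite positive limit. ∎

The efficiency criterion of [1] asks for the order of the serial loss together with communication bounded by that loss. By Cor. 7, whenever an averaging protocol meets the loss requirement in expectation, so does isolation, which sends nothing.

Other forms of cooperation can gain more. Take the uniform distribution on $n$ points with orthonormal feature vectors and fixed labels. As $T\to\infty$, every averaging protocol loses at least $(1-o(1))mn/14$. Learners that share and memorize their examples lose at most $m/(1-(1-1/n)^m)\le m+n$.

For the main protocols, the constant of Thm. 5 can be lowered.

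**Theorem 8.** *For every sequence of distributions, $Q_\Pi\le\kappa^2Q_{\Pi'}$ in each of the following cases:*

- *(i) $\Pi$ is any averaging protocol and $\Pi'=\mathcal C$;*
- *(ii) both protocols are periodic, with periods in $\mathbb N\cup\{\infty\}$;*
- *(iii) $\Pi=\mathcal I$ and $\Pi'=\mathcal D$.*

*Proof.* We now give both protocols the same examples.

(i) Let $p_t$ be the model of $\mathcal C$. Write $V_t^i$ and $W_t^i$ for the local steps of $\Pi$ and $\mathcal C$, so that $p_{t+1}=p_t-\bar W_t$. For such arrays put $|V|^2=\mathbb E\sum_{t,i}\|V_t^i\|^2$. Averaging does not increase $\sum_i\|f_t^i-p_t\|^2$. Given the past, $\bar W_t$ and $W_t^i$ have the same mean. Expanding the squares and using (2) yields

$$0\le|V-\bar W|^2-\beta|V-W|^2=\frac\beta{\beta-1}|W-\bar W|^2-(\beta-1)\Big|V-\frac{\beta W-\bar W}{\beta-1}\Big|^2 .$$

The map $W\mapsto\bar W$ is an orthogonal projection, so $|W-\bar W|\le|W|$ and $|\beta W-\bar W|\le\beta|W|$. Hence $|V|\le\frac{\beta+\sqrt\beta}{\beta-1}|W|=\kappa|W|$.

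(ii) and (iii) Let $\Pi'$ also synchronize after round $T$, which does not change $Q_{\Pi'}$. End an *epoch* whenever either protocol synchronizes. Condition on the past at the start of an epoch, and let $\mathbf f,\mathbf g$ be the configurations at that time. Three facts hold in both cases:

- One of $\mathbf f,\mathbf g$ consists of identical models.
- It is already determined which protocols synchronize at the end of the epoch.
- The length of the epoch is a bounded stopping time that is invariant under permuting the $m$ streams.

Let $\Psi^i$ be the composition of the updates from stream $i$ during the epoch, and let $\bar\Psi=\frac1m\sum_i\Psi^i$. The maps $\Psi^i$ are exchangeable. Before the closing synchronization, the models are $F^i=\Psi^i(f^i)$ and $G^i=\Psi^i(g^i)$. Let $a^2$ and $c^2$ now denote the conditional expected sums of squared steps in this epoch, divided by $m$.

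Put $F_*^i=F^i-\bar\Psi(f^i)$ and $X^2=\mathbb E\,\delta(\mathbf F_*)$. Define $\mathbf G_*$ and $Y$ likewise, and let $\chi=\frac1m\sum_i\langle F^i-\bar F,G^i-\bar G\rangle$. For fixed $u,u'$, the number $\mathbb E\langle\bar\Psi(u),\Psi^i(u')-\bar\Psi(u')\rangle$ does not depend on $i$ and sums to zero over $i$, so it vanishes. Moreover, one of $(\bar\Psi(f^i))_i$ and $(\bar\Psi(g^i))_i$ is constant in $i$. Expanding and using Cauchy–Schwarz gives

$$\mathbb E\,\delta(\mathbf F)\ge X^2,\qquad\mathbb E\,\delta(\mathbf G)\ge Y^2,\qquad\mathbb E\chi\le XY .$$

Exchangeability also gives

$$\mathbb E\|\Psi^i(u)-\bar\Psi(u)\|^2\le\tfrac12\mathbb E\|\Psi^1(u)-\Psi^2(u)\|^2.$$

By Lm. 4 and optional stopping, the right side is at most the expected sum of squared steps in the epoch of a learner started at $u$. Thus $X\le a$ and $Y\le c$.

Consider the potential $U=\frac1m\sum_i\|f^i-g^i\|^2$. By (3), the updates of the epoch lower its expectation by at least $(\beta-1)(a-c)^2$.

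If only $\Pi'$ synchronizes, $U$ then changes by $2\chi-\delta(\mathbf G)$. The expectation of this change is at most

$$2XY-Y^2\le X^2/\kappa+(\kappa-1)Y^2\le a^2/\kappa+(\kappa-1)c^2.$$

If only $\Pi$ synchronizes, the expected change is at most $2XY-X^2\le c^2$. If both do, $U$ does not increase.

With $r=\sqrt\beta$, we have

$$(\beta-1)(a-c)^2-\frac{a^2}\kappa-(\kappa-1)c^2-(r-1)(a^2-\kappa^2c^2)=\frac{\beta-1}\kappa(a-\kappa c)^2\ge0 .$$

The quadratic form $(\beta-1)(a-c)^2-c^2-(r-1)(a^2-\kappa^2c^2)$ is also nonnegative, since its coefficient of $a^2$ is $r(r-1)>0$ and its determinant is $2r-1>0$. In every case, the expected change of $U$ over the epoch is therefore at most $-(r-1)(a^2-\kappa^2c^2)$. Since $U$ starts at zero and stays nonnegative, summing over epochs proves the claim. ∎

*A Worst-Case Distribution:* We now show that $\kappa^2$ is optimal. When informative examples are rare, periodic averaging behaves like a single learner with rate $\tau/m$. We therefore build one distribution and follow two single learners on it, with rates $\tau$ and $\tau/m$.

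A **design** is a finitely supported distribution on halfspaces of a Euclidean space and the null example. A **run** is the trajectory $(u_t)_{t\ge1}$ of a PA learner with some rate $\rho\in(0,1]$ on independent draws from a design. Its **cost** is $\rho\,\mathbb E\sum_t\ell_t^2$. By (3), two runs with the same rate and the same draws satisfy

$$\|u_{t+1}-u'_{t+1}\|^2\le\|u_t-u'_t\|^2-\rho(2-\rho)(\ell_t-\ell'_t)^2 . \tag{6}$$

In particular, a run never moves away from a point that lies in all its halfspaces.

**Definition 9.** *A **transfer** consists of a rate, a start $u$, a target $u'$ and a cost. A family of halfspaces **realizes** a finite list of transfers if it has two properties. Every target lies in every halfspace of the family. For each $\zeta>0$, there is one design from the family such that the run of each transfer has $\lim_t\mathbb E\|u_t-u'\|^2\le\zeta$ and cost within $\zeta$ of the prescribed value.*

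If all boundaries pass through a point $o$, then (6) with $u'_t=o$ is an equality. The cost condition then follows from convergence, with the value

$$\frac{\|u-o\|^2-\|u'-o\|^2}{2-\rho}. \tag{7}$$

Successive transfers can be carried out by a single static design.

**Lemma 10.** *Consider finitely many tracks, each consisting of a rate and points $u^{(0)},\dots,u^{(J)}$. Suppose that a family $\mathcal S_j$ realizes the transfers $u^{(j-1)}\to u^{(j)}$ of all tracks. Suppose also that the runs and targets of these transfers lie in all halfspaces of $\mathcal S_1,\dots,\mathcal S_{j-1}$. Then $\bigcup_j\mathcal S_j$ realizes the transfers $u^{(0)}\to u^{(J)}$, and costs add along each track.*

*Proof.* Choose designs of accuracy $\zeta$ for the $J$ phases, and let $1/\theta$ be a large integer. Draw from design $j$ with probability $\theta^{2j}$, and otherwise draw the null example. Divide time into consecutive windows of lengths $\theta^{-2j-1}$, $j=1,\dots,J$. As $\theta\to0$, the number of draws from design $j$ in window $j$ tends to infinity in probability. With probability at least $1-2J\theta$, no window contains a draw from a later design.

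Define an ideal run that restarts at $u^{(j-1)}$ at the beginning of window $j$ and uses only the draws from design $j$ there. After the last window it rests at $u^{(J)}$. Each of its restart jumps, including the last, has mean square at most $\zeta+o(1)$.

Draws from earlier designs would not move the ideal run. On the event above, (6) therefore applies to the real and the ideal run. Their distance is at most the sum of the jumps. Within each window, and after the last one, $\rho\sum_t(\ell_t-\ell'_t)^2$ is at most their squared distance at its start.

Since $u^{(J)}$ lies in all halfspaces, (6) bounds all distances and sums $\rho\sum_t\ell_t^2$ by constants independent of $\theta$ and $\zeta$. The exceptional event is thus negligible. The square root of the cost is a norm of the loss sequence, so letting $\theta\to0$ and then $\zeta\to0$ proves the claim. ∎

The first building block rotates a model at no cost. Coordinates that are not mentioned remain unchanged.

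**Lemma 11.** *In orthonormal coordinates $(n,h)$, the halfspaces $n\cos\alpha\le h\sin\alpha$, $0\le\alpha\le\pi/2$, realize any finite list of transfers*

$$(n,h)\to\big(0,\sqrt{n^2+h^2}\big),\qquad n,h\ge0,$$

*with arbitrary rates and cost zero. In their runs, $n$ never increases.*

*Proof.* Repeating a single halfspace realizes the exact projection onto it, along a line segment. Take the halfspaces with $\alpha=\frac\pi2(1-j/J)$ in the order $j=1,\dots,J$. Each projection reduces the angle to the positive $h$-axis by at most $\pi/(2J)$ and keeps the point in all earlier halfspaces. The point ends on that axis, with its norm multiplied by a factor between $\cos^J(\pi/(2J))$ and $1$. Apply Lm. 10 and let $J\to\infty$. The cost follows from (7), and the last claim from the signs of the normals. ∎

The second block displaces a model sideways by an amount that depends on its rate.

**Lemma 12.** *In orthonormal coordinates $(s,n,h)$, add to the family of Lm. 11 the halfspaces $s\sin\alpha\le n\cos\alpha$, $0<\alpha<\pi/2$. This family realizes any finite list of transfers*

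$$(s,0,0)\to\big(0,0,s\sqrt{\rho/2}\big),\qquad s>0,$$

*with rate $\rho$ and cost $s^2/2$. In its runs, $s$ never increases.*

*Proof.* Fix $\alpha$, and call one update with the corresponding new halfspace a *push*. It maps $(s,0,h)$ to

$$\big((1-\rho\sin^2\alpha)s,\ \rho s\sin\alpha\cos\alpha,\ h\big).$$

An exact rotation as in Lm. 11 then restores $n=0$ and adds $\rho^2s^2\sin^2\alpha\cos^2\alpha$ to $h^2$. By summing a geometric series, alternating the two operations from $(s,0,0)$ converges to $(0,0,h_\infty)$ with

$$h_\infty^2=\frac{s^2\rho\cos^2\alpha}{2-\rho\sin^2\alpha}.$$

Choose $\alpha$ small and then $N$ large, so that $N$ alternations bring every start within $\zeta$ of its target. Only finitely many rotations occur. Take a design that realizes them with root mean square error at most $\zeta/N$, and mix in the push with probability $\theta$.

The start does not move before the first push. As $\theta\to0$, the waiting times between pushes tend to infinity in probability. Errors at most add by (6). For small $\theta$, each run is therefore within $3\zeta$ of its target in root mean square just before push $N+1$. The target lies in all halfspaces, so the run never moves away from it.

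By (7), the cost is $(s^2-s^2\rho/2)/(2-\rho)=s^2/2$. The last claim again follows from the signs of the normals. ∎

We now convert the difference in displacement into a head start for the learner with the smaller rate, and repeat.

**Theorem 13.** *Let $\tau\in(0,1]$, $m\ge2$, $b\in\mathbb N$, $\Delta>0$, and*

$$C<\kappa^2\big(1-\sqrt{\tau/(2m)}\big)^2 .$$

*Let $(\Pi,\Pi')$ be one of $(\mathcal I,\mathcal P_b)$, $(\mathcal D,\mathcal P_b)$ and $(\mathcal I,\mathcal D)$. There are a horizon $T$ and a PA regression problem with linear kernel, a finitely supported static distribution and a model of zero loss, such that $Q_\Pi>C\,Q_{\Pi'}$.*

*Proof.* Put $A=\sqrt{\tau/2}$ and $B=\sqrt{\tau/(2m)}$. Define $y_1=1$ and $y_{j+1}=1-A+By_j$. This sequence decreases to $(1-A)/(1-B)$.

Work in $\mathbb R^{3J}$ with coordinates $(p_j,n_j,h_j)_{j\le J}$. Two tracks, with rates $\tau$ and $\tau/m$, start at the origin. For $j=1,\dots,J$ they pass through the following phases.

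1. *Drive.* Apply Lm. 12 with $(s,n,h)=(1-p_j,n_j,h_j)$. The first track enters with $s=1$ and leaves with $h_j=A$, at cost $1/2$. The second enters with $s=y_j$ and leaves with $h_j=By_j$, at cost $y_j^2/2$.
2. *Turn*, if $j<J$. Apply Lm. 11 with $(n,h)=(A-h_j,p_{j+1})$. The first track sits at the center of the rotation and stays there. The second moves at no cost to $h_j=A$ and $p_{j+1}=A-By_j=1-y_{j+1}$.

Only consecutive phases share a coordinate. Drive $j$ and turn $j$ share $h_j$. The turn can only increase $h_j$, and the halfspaces of the drive contain the ray $s=n=0$, $h\ge0$. Turn $j$ and drive $j+1$ share $p_{j+1}$. The drive can only increase $p_{j+1}$, and the halfspaces of the turn contain the ray $n=0$, $h\ge0$.

Lm. 10 thus gives one design whose runs at the two rates have costs $c_1$ and $c_2$ arbitrarily close to $J/2$ and $\sum_jy_j^2/2$. For large $J$ we obtain $c_1/c_2>C$. The endpoint $f^*$ of the first track lies in all halfspaces. By (3), under any averaging protocol all models stay within $R=\|f^*\|$ of $f^*$, and the total squared loss is at most $mR^2/\tau$. In particular, the design can be presented as a regression problem.

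Let each learner draw from this design with probability $\theta$ and receive the null example otherwise. Take $T=\lceil\theta^{-3/2}\rceil$. As $\theta\to0$, the number of draws from the design at each learner tends to infinity in probability. The expected squared loss of $\mathcal I$ hence tends to $mc_1/\tau$.

Two draws from the design fall into the same period of $\mathcal P_b$ with probability at most $Tbm^2\theta^2\to0$. Otherwise each draw meets the common model, and the next averaging divides its step by $m$. The common model then follows the run with rate $\tau/m$. The expected squared loss of $\mathcal P_b$ therefore tends to $mc_2/\tau$, which proves the claim for $(\mathcal I,\mathcal P_b)$.

Finally, multiply the labels and the tube width by $\lambda>0$. This multiplies $Q_{\mathcal I}$ and $Q_{\mathcal P_b}$ by $\lambda^2$. If $2\lambda R\le\sqrt\Delta$, then $\mathcal D$ never synchronizes, which settles $(\mathcal D,\mathcal P_b)$. For $(\mathcal I,\mathcal D)$, take $b=1$ and let $\lambda\to\infty$. Thm. 2 gives $|\sqrt{Q_{\mathcal D}}-\sqrt{Q_{\mathcal C}}|\le2\tau\sqrt{mT\Delta}$, so $Q_{\mathcal D}/Q_{\mathcal C}\to1$. ∎

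Letting $m\to\infty$ shows that $\kappa^2$ is optimal in each case of Thm. 8.

## 4 Discussion

For exact PA updates, the dynamic protocol is within a constant factor of every periodic protocol in squared loss and in hinge loss. This holds for every threshold, because isolation has the same property. Adaptive thresholds, better reference models and partial synchronization may save communication, but they cannot change the order of these losses. Tuning the rate does not change it either, since the bounds hold for each $\tau\le1$ and hence also between the optimally tuned protocols.

The theorems concern the cumulative loss, which is also the quantity that bounds communication in [1]. On noisy data with a small rate, regret is a lower-order term. The factor $1+O(\sqrt\tau)$ leaves room for the known regret gains of mini-batching [16]. For regression we bound the ratio of squared losses and make no such claim for unsquared losses. Compression is covered only by the additive results.

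Thms. 5 and 8 use only (2) with some $\beta>1$. They therefore also apply to the squared step lengths of gradient descent on any convex $H$-smooth loss with step size below $2/H$. The condition $\beta>1$ is necessary. On the real line with rate $2$, let each example be the constraint $f=1$ with probability $1/2$ and null otherwise. Isolated learners are reflected forever and have expected squared loss $mT/2$. Continuous averaging divides the expected squared error by $m$ in each round and loses at most $m$. Larger gains thus require leaving our setting, for instance by sharing examples or by extrapolating beyond the average [17].

We have not determined the optimal constant for $\mathcal D$ against $\mathcal P_b$ with $b\ge2$, or for two arbitrary adaptive protocols. In both cases it lies between $\kappa^2$ and $K^2$. The optimal constant for the hinge loss also remains open.
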